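# Minimum Time Under a Mean Constraint Versus Expected Hitting Time: Rigidity and Its Exceptions

Claude

*Autonomous unpublished manuscript*

**Abstract**: For a controlled diffusion $X^u$ and a function $\Phi$, we compare two quantities: the least time at which $\mathbb E[\Phi(X^u(t))]$ can be brought to zero, and the least expected time at which $\Phi(X^u(t))$ itself reaches zero. We assume that the noise is uniformly nondegenerate and uncontrolled, that the drift is bounded (a linear part is allowed for constant noise), and that $\Phi$ is continuous with polynomial growth. First, we prove that the minimum time near a single non-resonant critical point determines $\Phi$ on the whole space, up to a positive factor. Second, near such a point it satisfies the Bellman equation of the expected hitting time only if the Bellman operator maps $\Phi$ to a negative constant. Non-resonance is a condition on the normalized Hessian. It always holds in dimension one, and it holds for almost every Hessian in higher dimensions. It cannot be dropped: for Brownian motion in each dimension $d\ge2$, a dense set of ellipsoids admits further polynomial functions $\Phi$ for which the two times agree everywhere. For Brownian motion in a ball, only the quadratic $\Phi$ has this property when $12\nmid d$, while for $d=12$ a polynomial of degree eight has it too.

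**MSC2010**: 93E20; 60J60; 35B60; 33C45

## 1 Introduction

In deterministic time-optimal control, one steers a state into a set $\{\Phi\le0\}$ as quickly as possible. This problem has two stochastic versions. The classical one minimizes the expected hitting time,

$$w_\Phi(x)=\inf_{u}\ \mathbb E\big[\inf\{t\ge0:\ \Phi(X^u(t))\le0\}\big],\qquad X^u(0)=x, \tag{1.1}$$

and is solved by dynamic programming [6, 8]. The other exchanges the expectation and the hitting time:

$$\tau_\Phi(x)=\inf_u\ \inf\{t\ge0:\ \mathbb E[\Phi(X^u(t))]\le0\}. \tag{1.2}$$

Terminal times of the second kind were introduced in [16]. They were applied to mean-variance investment in [17] and to recursive control in [14]. Yang [18] extended them to mean-field target processes, derived a maximum principle, and proposed dynamic programming as a further direction. That paper describes the criterion informally as an expected earliest arrival time, while noting that it is not a stopping time.

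We ask when this description is literally correct: **for which $\Phi$ is $\tau_\Phi=w_\Phi$?** By Dynkin's formula, equality holds on bounded components of $\{\Phi>0\}$ if the smallest available drift of $\Phi(X^u)$ is a negative constant. The question is whether anything else can produce equality. Behind it lies a second question. The function $w_\Phi$ depends only on the set $\{\Phi\le0\}$. How much more of $\Phi$ does $\tau_\Phi$ retain?

The graph of $\tau_\Phi$ lies in the zero set of a solution of a parabolic Bellman equation, so the closest earlier results concern zeros of solutions of the heat equation. Yuille and Poggio [19] showed that almost every signal is determined, up to a factor, by its zero crossings under Gaussian smoothing. They assume that the smoothed signal is a polynomial. Mokhtarian [11] used a single point of the zero-crossing diagram for one-dimensional signals. Allen and Kon [2] treated exponentially decaying data, using the zero sets at a sequence of scales tending to infinity. They need a non-containment condition on the zeros of derivatives of the kernel, and our non-resonance condition is a local counterpart of theirs. These works concern linear smoothing by a fixed kernel and do not consider hitting times. The elliptic analogue of resonance, namely a harmonic function vanishing on a quadratic cone, is studied in [1, 10].

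Under Assumption 2.1 below, and for continuous $\Phi$ of polynomial growth, we obtain the following answers.

(i). The restriction of $\tau_\Phi$ to any neighborhood of a non-resonant critical point determines $\Phi$ on $\mathbb R^d$, up to a positive factor. The Bellman equation may be nonlinear, with coefficients that are only Lipschitz.

(ii). Near such a point, $\tau_\Phi$ satisfies the Bellman equation of (1.1) only in the case covered by Dynkin's formula. For a bounded interval in dimension one, this gives a characterization of $\tau_\Phi=w_\Phi$ with no resonance hypothesis.

(iii). The resonant Hessians form a null set. Nevertheless, for Brownian motion and $d\ge2$, both conclusions fail for a dense set of ellipsoids.

(iv). For Brownian motion in a ball, equality of the two times forces $\Phi$ to be quadratic whenever $12\nmid d$. This is false for $d=12$.

Section 2 gives the setting and the main theorems. Section 3 proves (i) and (ii). Section 4 studies the resonant set, and Section 5 treats the ball. Section 6 applies the results to two linear control systems, and Section 7 lists what remains open.

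## 2 Formulation

Let $W$ be a $d$-dimensional Brownian motion with its augmented natural filtration. Controls are progressively measurable processes with values in a nonempty compact subset $U$ of a Euclidean space. The state in $\mathbb R^d$ satisfies

$$dX^u(t)=b(X^u(t),u(t))\,dt+\sigma(X^u(t))\,dW(t),\qquad X^u(0)=x. \tag{2.1}$$

**Assumption 2.1.** The drift is $b(x,u)=\Gamma x+b_1(x,u)$, where $\Gamma$ is a constant matrix and $b_1$ is bounded, continuous, and Lipschitz in $x$ uniformly in $u$. The $d\times d$ matrix $\sigma$ is bounded and Lipschitz, and $a=\sigma\sigma^\top$ is uniformly positive definite. Either $\Gamma=0$ or $\sigma$ is constant.

A *target function* is a continuous function $\Phi:\mathbb R^d\to\mathbb R$ of polynomial growth. We define $w_\Phi$ and $\tau_\Phi$ by (1.1) and (1.2), with $\inf\varnothing=\infty$. Thus $\tau_\Phi$ is the value of the time-optimal problem of [18, Section 2.3] with $Y^u=\Phi(X^u)$ and no truncation of the horizon. The Bellman operator is

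$$\mathcal H\phi(x)=\tfrac12\operatorname{tr}\big(a(x)D^2\phi(x)\big)+\min_{u\in U}b(x,u)\cdot\nabla\phi(x).$$

Let $D$ be a bounded component of $\{\Phi>0\}$ with smooth boundary. It is classical that $w_\Phi\in C^2(D)\cap C(\overline D)$ and

$$\mathcal Hw_\Phi=-1\ \text{ in }D,\qquad w_\Phi=0\ \text{ on }\partial D. \tag{2.2}$$

A polynomial $P(t,y)$ is *caloric* if $P_t=\frac12\Delta P$. It is *homogeneous of degree $n$* if $P(r^2t,ry)=r^nP(t,y)$. Let $\mathcal S_d$ be the affine space of real symmetric $d\times d$ matrices of trace one. For $A\in\mathcal S_d$, the polynomial $t+\langle Ay,y\rangle$ is caloric and homogeneous of degree two.

**Definition 2.2.** A matrix $A\in\mathcal S_d$ is *resonant* if some nonzero homogeneous caloric polynomial of degree $n\ge3$ vanishes on the paraboloid $t=-\langle Ay,y\rangle$. A point $x_0$ is a *non-resonant critical point* of a function $\phi$ if $0<\phi(x_0)<\infty$ and

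$$\phi(x_0+\sigma(x_0)y)=\phi(x_0)-\langle Ay,y\rangle+o(|y|^2) \tag{2.3}$$

for some non-resonant $A\in\mathcal S_d$.

At a critical point of a solution of (2.2), the expansion (2.3) holds with $\operatorname{tr}A=1$ automatically. The same is true for $\tau_\Phi$ when the arrival is transversal; see Remark 3.6.

**Theorem 2.3.** *Let Assumption 2.1 hold, and let $\Phi_1,\Phi_2$ be target functions. Suppose that $\tau_{\Phi_1}=\tau_{\Phi_2}$ near a non-resonant critical point of $\tau_{\Phi_1}$. Then $\Phi_2=c\,\Phi_1$ on $\mathbb R^d$ for some $c>0$.*

**Theorem 2.4.** *Let Assumption 2.1 hold, and let $\Phi$ be a target function.*

*(i). Suppose that $\tau_\Phi$ is $C^2$ and satisfies $\mathcal H\tau_\Phi=-1$ near one of its non-resonant critical points. Then*

$$\Phi\in C^2(\mathbb R^d)\quad\text{and}\quad\mathcal H\Phi=-c\ \text{ on }\mathbb R^d,\quad\text{for some constant }c>0. \tag{2.4}$$

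*(ii). If (2.4) holds, then $\tau_\Phi=\Phi^+/c$, and $\tau_\Phi=w_\Phi$ on every bounded component of $\{\Phi>0\}$.*

*(iii). Let $D$ be a bounded component of $\{\Phi>0\}$ with smooth boundary. Suppose that $d=1$, or that $w_\Phi$ has a non-resonant critical point in $D$. Then $\tau_\Phi=w_\Phi$ on $D$ if and only if (2.4) holds.*

The next two theorems describe the exceptions. "Brownian motion" refers to the case $b=0$, $\sigma=I$.

**Theorem 2.5.** *(i). The matrix $I/d$ is non-resonant if $d=1$, $d=2$, or $d$ is a power of an odd prime. It is resonant for $d=4$.*

*(ii). For every $d$, the resonant matrices form a countable union of proper algebraic subsets of $\mathcal S_d$. In particular, they have Lebesgue measure zero.*

*(iii). Consider Brownian motion with $d\ge2$. For a dense set of positive definite $A\in\mathcal S_d$, there is a polynomial $\Phi$ of degree at least four such that*

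$$\{\Phi>0\}=\{\langle Ax,x\rangle<1\},\qquad \tau_\Phi(x)=w_\Phi(x)=(1-\langle Ax,x\rangle)^+\ \text{ on }\mathbb R^d.$$

**Theorem 2.6.** *Consider Brownian motion, and let $\Phi$ be a target function with $\{\Phi>0\}=\{|x|<1\}$.*

*(i). If $12\nmid d$, then $\tau_\Phi=w_\Phi$ if and only if $\Phi=c(1-|x|^2)$ for some $c>0$.*

*(ii). If $d=12$, then $\tau_\Phi=w_\Phi$ also holds for*

$$\Phi(x)=(1-|x|^2)\big(1+21|x|^2-15|x|^4+3|x|^6\big).$$

### 2.1 The roles of the noise and the critical point

Without noise, $\tau_\Phi$ depends only on the set $\{\Phi\le0\}$, so Theorem 2.3 has no deterministic counterpart.

A critical point is also needed. Take $d=1$ and $X(t)=x-t+W(t)$, and let $\Phi$ be any odd target function that is positive on $(0,\infty)$. Then $\mathbb E[\Phi(X(t))]$ has the sign of $x-t$. Hence $\tau_\Phi(x)=w_\Phi(x)=x^+$ for this entire infinite-dimensional family.

### 2.2 Sharpness of non-resonance

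Theorems 2.3 and 2.4(i) fail at every resonant $A$. Indeed, a polynomial $P$ as in Definition 2.2 factors as $P=(t+\langle Ay,y\rangle)R(t,y)$. For any constant $K$, the polynomial

$$V(t,x)=(1-t-\langle Ax,x\rangle)\big(K+R(t-1,x)\big) \tag{2.5}$$

is caloric. Therefore $V(t,x)=\mathbb E[\Phi(x+W(t))]$ with $\Phi=V(0,\cdot)$.

For large $K$, the second factor is positive when $0\le t\le2$ and $|x|\le1$. Hence $\tau_\Phi=1-\langle Ax,x\rangle$ near the origin. However, $\Phi$ has degree $n\ge3$. Moreover $\Delta\Phi$ is not constant, because $P_t$ is a nonzero homogeneous caloric polynomial of degree $n-2$.

## 3 Rigidity of the minimum time

Throughout this section Assumption 2.1 holds. We first represent $\tau_\Phi$ as the first zero of a value function. We then prove a local and a global uniqueness lemma, from which Theorems 2.3 and 2.4 follow.

Write $Q_r=(-r^2,0]\times B_r$. Let $W^{1,2}_p$ be the parabolic Sobolev space, with a fixed $p>d+2$. Set

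$$V(t,x)=V_\Phi(t,x)=\inf_u\mathbb E[\Phi(X^u(t))].$$

**Lemma 3.1.** *The function $V$ is continuous on $[0,\infty)\times\mathbb R^d$ and has polynomial growth in $x$, locally uniformly in $t$. For $t>0$ it is locally of class $C^{1+\alpha/2,\,2+\alpha}$ for every $\alpha\in(0,1)$, and*

$$V_t=\mathcal HV,\qquad V(0,\cdot)=\Phi. \tag{3.1}$$

*Moreover, $\tau_\Phi(x)=\inf\{t\ge0:V(t,x)\le0\}$.*

**Proof.** The statements about $V$ are classical for nondegenerate drift control [6, 8], together with the interior Sobolev and Schauder estimates [9].

Fix $t$, and choose a Borel feedback minimizing $b(x,u)\cdot\nabla V(t-s,x)$ for $s<t$. The closed-loop drift is Borel with linear growth, and $\sigma$ is Lipschitz and nondegenerate. The closed-loop equation therefore has a strong solution, by [13] and localization. Itô's formula shows that this control attains $V(t,x)$. The formula for $\tau_\Phi$ follows. ∎

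We shall use solutions of the inequality

$$\big|z_t-\tfrac12\operatorname{tr}(aD^2z)\big|\le K|\nabla z|. \tag{3.2}$$

They satisfy the interior estimate

$$\|z\|_{W^{1,2}_p(Q_{1/2})}\le C\|z\|_{L^p(Q_1)}, \tag{3.3}$$

where $C$ depends only on $K,p,d$ and the ellipticity and Lipschitz constants of $a$; see [9]. The left side controls Hölder norms of $z$ and $\nabla z$.

Let $\mathcal Z$ be the class of functions $z\in W^{1,2}_{p,\rm loc}((0,\infty)\times\mathbb R^d)$ that have polynomial growth in $x$, locally uniformly in $t>0$, and satisfy

$$\big|z_t-\tfrac12\operatorname{tr}(aD^2z)-\Gamma x\cdot\nabla z\big|\le\|b_1\|_\infty|\nabla z|. \tag{3.4}$$

Apply (3.3) after rescaling cylinders whose radius is a small multiple of $(1+|x|)^{-1}$. It follows that the $W^{1,2}_p$ norms of $z\in\mathcal Z$ on unit balls, over compact time intervals in $(0,\infty)$, also grow polynomially.

**Lemma 3.2.** *For $c\ge0$, the functions $V_{\Phi_2}-cV_{\Phi_1}$ and $\partial_tV_\Phi+c$ belong to $\mathcal Z$.*

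**Proof.** The map $\xi\mapsto\min_ub_1(x,u)\cdot\xi$ is positively homogeneous and has Lipschitz constant $\|b_1\|_\infty$. Hence nonnegative multiples of solutions of $V_t=\mathcal HV$ are solutions, and differences of solutions satisfy (3.4). This proves the first claim. In particular $V\in\mathcal Z$.

The equation is autonomous, so $z_h=(V(t+h,x)-V(t,x))/h$ satisfies (3.4). The local $L^p$ norms of $z_h$ are bounded by those of $V_t$, which grow polynomially. By the rescaled estimate (3.3), the local $W^{1,2}_p$ norms of $z_h$ have polynomial bounds independent of small $h$. Along a sequence $h\to0$, the functions $z_h$ converge weakly in $W^{1,2}_{p,\rm loc}$ and their gradients converge locally uniformly. Thus $V_t\in\mathcal Z$. Adding a constant preserves this. ∎

The next lemma is the strong unique continuation theorem stated in [5, Theorem 1], after time reversal and scaling. Since $a$ is Lipschitz, passing to divergence form changes only the constant in (3.2).

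**Lemma 3.3.** *Let $z$ be a bounded solution of (3.2) in $(t_0,x_0)+Q_{2\rho}$. If $z(t_0,x)=O(|x-x_0|^N)$ for every $N$, then $z(t_0,\cdot)=0$ on $B_\rho(x_0)$.*

We now show that a non-resonant critical point leaves room for only one local solution, up to a factor. The proof is a blow-up at Pólya peaks. For the description of finite-order zeros by Hermite polynomials, compare [4].

**Lemma 3.4.** *Let $x_0$ be a non-resonant critical point of $\phi$, and put $t_0=\phi(x_0)$. Near $(t_0,x_0)$, let $z$ be of class $C^{5/4,\,5/2}$ and satisfy (3.2). Suppose that*

$$z(\phi(x),x)=0\ \text{ for }x\text{ near }x_0,\qquad z_t(t_0,x_0)=0.$$

*Then $z(t_0,\cdot)=0$ near $x_0$.*

**Proof.** After an affine change of variables, $(t_0,x_0)=(0,0)$, $a(0)=I$, and the graph of $\phi$ is $t=\psi(y)$ with $\psi(y)=-\langle Ay,y\rangle+o(|y|^2)$. Since $z_t(0,0)=0$, Taylor's formula gives

$$z(t,y)=z(0,0)+\nabla z(0,0)\cdot y+\tfrac12\langle D^2z(0,0)y,y\rangle+O\big((|y|+|t|^{1/2})^{5/2}\big).$$

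Substituting $t=\psi(y)$ shows that the first three terms vanish. Hence $m(r):=\sup_{Q_r}|z|=O(r^{5/2})$.

We claim that $m(r)=O(r^N)$ for every $N$. Otherwise, fix $N>3$ and a small $r_0$ such that $m(r)/r^N$ is unbounded on $(0,r_0]$. For $\delta>0$, the continuous function

$$r\longmapsto\frac{m(r)}{\delta r^{9/4}+r^N}$$

tends to zero as $r\to0$. It therefore attains its maximum on $(0,r_0]$ at some $r_\delta$. As $\delta\to0$ this maximum tends to infinity, so $r_\delta\to0$.

Set $z_\delta(t,y)=z(r_\delta^2t,r_\delta y)/m(r_\delta)$. By the choice of $r_\delta$,

$$\sup_{Q_1}|z_\delta|=1,\qquad\sup_{Q_R}|z_\delta|\le\max(R^{9/4},R^N)\quad\text{for }0<R\le r_0/r_\delta. \tag{3.5}$$

The function $z_\delta$ satisfies (3.2) with matrix $a(r_\delta y)$ and with a constant of order $r_\delta$. By (3.3), a subsequence converges uniformly on compact subsets of $(-\infty,0]\times\mathbb R^d$ to a solution $P$ of $P_t=\frac12\Delta P$. The limit satisfies (3.5) for all $R>0$.

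By the Liouville theorem for the heat equation, $P$ is a nonzero polynomial. The bound for small $R$ shows that all its homogeneous components have degree at least three.

Now let $\langle Ay,y\rangle>0$. Such $y$ form a nonempty open set, because $\operatorname{tr}A=1$. We have

$$z_\delta\big(r_\delta^{-2}\psi(r_\delta y),y\big)=0,\qquad r_\delta^{-2}\psi(r_\delta y)\to-\langle Ay,y\rangle<0.$$

Thus the polynomial $P(-\langle Ay,y\rangle,y)$ vanishes on an open set, and so vanishes identically. By scaling, each homogeneous component of $P$ vanishes on the paraboloid. Each component is caloric, so $A$ is resonant. This contradiction proves the claim, and Lemma 3.3 completes the proof. ∎

The global step uses the Dirichlet quotient argument for backward uniqueness [3]. We give the details because the drift and the solution are unbounded.

**Lemma 3.5.** *Let $z\in\mathcal Z$ and $t_0>0$. If $z(t_0,\cdot)$ vanishes on a nonempty open set, then $z=0$ on $(0,t_0]\times\mathbb R^d$.*

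**Proof.** Fix $\rho$ with $4\rho^2<t_0$. Locally, (3.4) implies (3.2). By Lemma 3.3, if $z(t_0,\cdot)$ vanishes near a point, it vanishes on the ball of radius $\rho$ about that point. A chain of balls gives $z(t_0,\cdot)\equiv0$.

Fix $\varepsilon\in(0,t_0)$ and put $\zeta=(1+|x|^2)^{-n}z$. For large $n$, the function $(1+|x|)\zeta$ belongs to $L^2(\varepsilon,t_0;H^2)\cap H^1(\varepsilon,t_0;L^2)$. By (3.4),

$$\zeta_t=-S\zeta+G\zeta+F,\qquad S=1-\tfrac12\operatorname{div}(a\nabla),\qquad G=\Gamma x\cdot\nabla,\qquad |F|\le C(|\zeta|+|\nabla\zeta|).$$

All norms and inner products below are those of $L^2(\mathbb R^d)$. We have

$$\|F\|^2\le C\langle S\zeta,\zeta\rangle,\qquad|\langle G\zeta,\zeta\rangle|\le C\|\zeta\|^2,\qquad|\langle G\zeta,S\zeta\rangle|\le C\langle S\zeta,\zeta\rangle.$$

The last two bounds are trivial if $\Gamma=0$. Otherwise $a$ is constant, and they follow from $\langle G\zeta,\zeta\rangle=-\frac12(\operatorname{tr}\Gamma)\|\zeta\|^2$ and

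$$\int a\nabla\zeta\cdot\nabla(G\zeta)=\int a\nabla\zeta\cdot\Gamma^\top\nabla\zeta-\tfrac12(\operatorname{tr}\Gamma)\int a\nabla\zeta\cdot\nabla\zeta.$$

While $\zeta(t)\neq0$, set $\Lambda=\langle S\zeta,\zeta\rangle/\|\zeta\|^2\ge1$. Since $(S-\Lambda)\zeta$ is orthogonal to $\zeta$,

$$\begin{aligned}\|\zeta\|^2\Lambda'&=2\langle(S-\Lambda)\zeta,\zeta_t\rangle\\&=-2\|(S-\Lambda)\zeta\|^2+2\langle(S-\Lambda)\zeta,F\rangle+2\langle(S-\Lambda)\zeta,G\zeta\rangle\\&\le\tfrac12\|F\|^2+C\langle S\zeta,\zeta\rangle.\end{aligned}$$

Hence $\Lambda'\le C\Lambda$. The equation also gives $(\log\|\zeta\|^2)'\ge-C\Lambda$.

If $\zeta(\varepsilon)\ne0$, these inequalities keep $\Lambda$ bounded and $\|\zeta\|$ bounded away from zero up to time $t_0$. This contradicts $\zeta(t_0)=0$. ∎

**Proof of Theorem 2.3.** Let $x_0$ be the critical point and $\tau$ the common minimum time near it. Put $t_0=\tau(x_0)$ and $V_i=V_{\Phi_i}$. By Lemma 3.1, $V_i(\tau(x),x)=0$ near $x_0$, and $V_i(t,x_0)>0$ for $t<t_0$. In particular, $c_i:=-\partial_tV_i(t_0,x_0)\ge0$.

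If $c_i=0$, then Lemmas 3.4 and 3.5 applied to $V_i$ give $\Phi_i\equiv0$. This contradicts $\Phi_i(x_0)>0$. Thus $c=c_2/c_1$ is positive.

The function $z=V_2-cV_1$ lies in $\mathcal Z$ and satisfies the hypotheses of Lemma 3.4. By Lemmas 3.4 and 3.5, it vanishes for $0<t\le t_0$. Letting $t\downarrow0$ gives $\Phi_2=c\Phi_1$. ∎

**Proof of Theorem 2.4.** (i). Write $\tau=\tau_\Phi$, let $x_0$ be the critical point, and put $t_0=\tau(x_0)$ and $c=-V_t(t_0,x_0)\ge0$. By Schauder estimates, $\tau\in C^{5/2}$ near $x_0$. The function $\tau(x)-t$ solves $V_t=\mathcal HV$ near $(t_0,x_0)$. Hence

$$z=V-c\,(\tau(x)-t)$$

satisfies the hypotheses of Lemma 3.4. We obtain $V(t_0,\cdot)=c(\tau-t_0)$ near $x_0$. By (3.1),

$$V_t(t_0,\cdot)=c\,\mathcal H\tau=-c\quad\text{near }x_0.$$

By Lemma 3.2, we may apply Lemma 3.5 to $V_t+c$. It gives $V(t,x)=\Phi(x)-ct$ for all $0\le t\le t_0$ and all $x$. Thus $\Phi\in C^2(\mathbb R^d)$ and $\mathcal H\Phi=-c$. Finally, $ct_0=\Phi(x_0)>0$.

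(ii). Let $\theta$ be a bounded stopping time. Itô's formula, localization and the moment bounds for $X^u$ give

$$\mathbb E[\Phi(X^u(\theta))]\ge\Phi(x)-c\,\mathbb E[\theta].$$

Equality holds for a Borel feedback minimizing $b(x,u)\cdot\nabla\Phi(x)$.

Taking $\theta=t$ yields $V=\Phi-ct$, so $\tau_\Phi=\Phi^+/c$. The exit time from a bounded component of $\{\Phi>0\}$ is almost surely finite, by nondegeneracy. Taking $\theta$ to be its minimum with $t$, and letting $t\to\infty$, yields $w_\Phi=\Phi/c$ on that component.

(iii). This follows from (i), (ii) and (2.2). When $d=1$, the function $w_\Phi$ has an interior maximum, at which $A=1$. This matrix is non-resonant by Theorem 2.5(i), whose proof below does not use this section. ∎

**Remark 3.6.** Let $t_0=\tau_\Phi(x_0)\in(0,\infty)$ and suppose that $V_t(t_0,x_0)\neq0$. This is the counterpart of the transversality condition in [18, Assumption 2.4]. By the implicit function theorem, $\tau_\Phi$ is $C^1$ near $x_0$. If its gradient vanishes at $x_0$, then $\nabla V(t_0,x_0)=0$, and Taylor's formula gives (2.3) with

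$$A=\frac{\sigma^\top D^2V\,\sigma}{2V_t}\bigg|_{(t_0,x_0)}.$$

This matrix has trace one by (3.1). In dimension one, Theorem 2.3 therefore applies at every transversal critical point.

## 4 Resonant matrices

In this section we prove Theorem 2.5. The unique caloric polynomial with value $f$ at $t=0$ is $\sum_jt^j\Delta^jf/(2^jj!)$. On homogeneous polynomials of degree $n$ in $y$, define the linear map

$$T_n(A)f=\sum_{j\ge0}\frac{(-\langle Ay,y\rangle)^j}{2^jj!}\,\Delta^jf.$$

Then $A$ is resonant if and only if $\det T_n(A)=0$ for some $n\ge3$. Each determinant is a polynomial in the entries of $A$.

We begin with $A=I/d$. Let $Y$ be a homogeneous harmonic polynomial of degree $l$, and put $M=2k+2l+d-2$. Since $\frac12\Delta(|y|^{2k}Y)=kM|y|^{2k-2}Y$, the caloric extension of $|y|^{2k}Y$ is

$$P_{k,Y}(t,y)=Y(y)\sum_{j=0}^k\binom kj M(M-2)\cdots(M-2j+2)\,t^j|y|^{2k-2j}. \tag{4.1}$$

The polynomials $|y|^{2k}Y$ therefore diagonalize $T_{2k+l}(I/d)$. The eigenvalues are $d^{-k}C_d(k,l)$, where

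$$C_d(k,l)=\sum_{j=0}^k(-1)^j\binom kj d^{\,k-j}M(M-2)\cdots(M-2j+2). \tag{4.2}$$

Note that $C_d(0,l)=1$ and $C_d(1,0)=0$.

**Lemma 4.1.** *Suppose that $C_d(k,l)=0$. Then $M\mid d^k$ and $(M-2)\mid d^{k-1}(d-2k)$. Moreover, every odd prime dividing $k$ divides $d$.*

**Proof.** The first two statements follow by reducing (4.2) modulo $M$ and modulo $M-2$. For the third, let $q$ be an odd prime dividing $k$. For $j\ge1$,

$$\binom kjM(M-2)\cdots(M-2j+2)=k(k-1)\cdots(k-j+1)\,2^j\binom{M/2}{j}.$$

The last binomial coefficient is a $q$-adic integer. Hence every term of (4.2) with $j\ge1$ is divisible by $q$, and so $q\mid d^k$. ∎

**Proof of Theorem 2.5(i).** Suppose that $C_d(k,l)=0$, so that $k\ge1$. In each of the stated dimensions we show that $(k,l)=(1,0)$.

If $d=1$, then $M=2k+2l-1$ divides $1$.

If $d=2$, put $N=k+l$. Then

$$2^{-k}C_2(k,l)=\sum_j(-1)^j\binom kjN(N-1)\cdots(N-j+1)\equiv1\pmod N,$$

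so $N=1$.

If $d$ is a power of an odd prime, then $M\ge3$ is a power of the same prime. Thus $M-2$ is coprime to $d$, and it divides the odd number $d-2k$. But $M-2=2k+2l+d-4>|d-2k|$ unless $(k,l)=(1,0)$.

Finally, $C_4(2,1)=16-64+48=0$, so $I/4$ is resonant. ∎

Let $He_m$ be the monic Hermite polynomials for the standard Gaussian law. Since $He_{2k+l}(1)=C_1(k,l)$ for $l\in\{0,1\}$, we have shown that

$$He_m(1)\ne0\quad\text{for }m\ne2. \tag{4.3}$$

**Proof of Theorem 2.5(ii).** We may assume $d\ge2$. Fix $n\ge3$. It suffices to show that $\det T_n$ is not identically zero along

$$A_\varepsilon=\operatorname{diag}(1-(d-1)\varepsilon,\varepsilon,\dots,\varepsilon).$$

Suppose that it is. Write $y=(y_1,y')$. Let $\mathcal W_j$ be the span of the products of Hermite polynomials in $y'$ of total degree $j$. These spaces are mutually orthogonal for the standard Gaussian law on $\mathbb R^{d-1}$, whose expectation we denote by $\mathbb E$.

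Evaluating the resonant caloric polynomial at $t=-1$, we obtain

$$f_\varepsilon=\sum_{m=0}^nHe_m(y_1)\,g_{m,\varepsilon}(y'),\qquad g_{m,\varepsilon}\in\mathcal W_{n-m},\qquad\sum_m\mathbb E[g_{m,\varepsilon}^2]=1,$$

with $f_\varepsilon=0$ on $\{\langle A_\varepsilon y,y\rangle=1\}$. Over $|y'|\le1$, and for small $\varepsilon>0$, this ellipsoid contains a graph $y_1=\xi_\varepsilon(y')>0$, where

$$\xi_\varepsilon^2=1-\varepsilon q+O(\varepsilon^2),\qquad q(y')=|y'|^2-(d-1).$$

Since $He_2(\xi)=\xi^2-1$, we get

$$\sum_{m\ne2}He_m(\xi_\varepsilon)\,g_{m,\varepsilon}=\varepsilon\,(q+O(\varepsilon))\,g_{2,\varepsilon}\quad\text{on }|y'|\le1. \tag{4.4}$$

In particular, $\sum_{m\ne2}He_m(1)g_{m,\varepsilon}=O(\varepsilon)$. By (4.3) and the linear independence of the spaces $\mathcal W_j$, we have $g_{m,\varepsilon}=O(\varepsilon)$ for each $m\ne2$.

Along a subsequence, $g_{2,\varepsilon}\to g\in\mathcal W_{n-2}$ with $\mathbb E[g^2]=1$, and $g_{m,\varepsilon}/\varepsilon\to\tilde g_m\in\mathcal W_{n-m}$ for $m\ne2$. Dividing (4.4) by $\varepsilon$ gives the polynomial identity

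$$qg=\sum_{m\ne2}He_m(1)\,\tilde g_m.$$

By orthogonality, $\mathbb E[qg^2]=0$. On the other hand, Gaussian integration by parts gives

$$\mathbb E[qg^2]=\mathbb E[\Delta(g^2)]=2\,\mathbb E|\nabla g|^2+2\,\mathbb E[g\Delta g]=2(n-2)>0.$$

This is a contradiction. ∎

For part (iii), we need resonant polynomials whose second factor is bounded below. We use products of confocal quadrics. This construction goes back to Niven and Stieltjes for ellipsoidal harmonics [15, Chapter 23]; see [7] for the planar harmonic oscillator.

**Lemma 4.2.** *Let $d\ge2$ and $0<e_1<\min_{i\ge2}e_i$. For each $k\ge1$ there are numbers $-e_1<\lambda_1<\dots<\lambda_k$, depending continuously on $(e_1,\dots,e_d)$, such that*

$$P=\prod_{j=1}^kq_j,\qquad q_j(t,y)=t+\sum_{i=1}^d\frac{y_i^2}{e_i+\lambda_j},$$

*is caloric. For fixed $(e_1,\dots,e_d)$,*

$$\#\{j:\lambda_j<0\}=(1+o(1))\frac{\sqrt{2ke_1}}{\pi}\qquad(k\to\infty). \tag{4.5}$$

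**Proof.** On the region $-e_1<\lambda_1<\dots<\lambda_k$, consider

$$\sum_j\Big(\sum_i\log(e_i+\lambda_j)-\lambda_j\Big)+4\sum_{j<l}\log(\lambda_l-\lambda_j).$$

This function has negative definite Hessian, and it tends to $-\infty$ at the boundary and at infinity. Its unique maximizer depends continuously on the $e_i$ and satisfies

$$\sum_i\frac1{e_i+\lambda_j}+\sum_{l\ne j}\frac4{\lambda_j-\lambda_l}=1,\qquad j=1,\dots,k. \tag{4.6}$$

We have $\nabla q_j\cdot\nabla q_l=4(q_l-q_j)/(\lambda_j-\lambda_l)$ for $j\ne l$. Therefore

$$\frac{\frac12\Delta P-P_t}{P}=\sum_j\frac1{q_j}\Big(\sum_i\frac1{e_i+\lambda_j}-1+\sum_{l\ne j}\frac4{\lambda_j-\lambda_l}\Big)=0.$$

To count the negative $\lambda_j$, put

$$\eta(\lambda)=\prod_j(\lambda-\lambda_j),\qquad\gamma_i=\sum_j\frac1{e_i+\lambda_j}>0.$$

Summing (4.6) gives $\sum_i\gamma_i=k$. By (4.6), the rational function

$$\frac{2\eta''+\big(\sum_i(\lambda+e_i)^{-1}-1\big)\eta'}{\eta}$$

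has no pole at any $\lambda_j$. It vanishes at infinity and $\eta'(-e_i)/\eta(-e_i)=-\gamma_i$, so it equals $-\sum_i\gamma_i/(\lambda+e_i)$.

Substitute $\lambda=s^2-e_1$ and put $\delta_i=e_i-e_1$. The resulting equation is

$$\eta_{ss}+s\Big(\sum_{i\ge2}\frac1{s^2+\delta_i}-1\Big)\eta_s+2\Big(\gamma_1+\sum_{i\ge2}\frac{\gamma_is^2}{s^2+\delta_i}\Big)\eta=0.$$

The coefficient of $\eta_s$ is smooth and independent of $k$. The coefficient of $\eta$ lies between $2\gamma_1$ and $2k$. Let $N_k(L)$ be the number of zeros with $0<s<L$. Removing the first-order term and applying Sturm comparison, we obtain

$$\frac L\pi\sqrt{2\gamma_1}-C_L\le N_k(L)\le\frac L\pi\sqrt{2k}+C_L, \tag{4.7}$$

with $C_L$ independent of $k$.

For $i\ge2$ we have $\gamma_i\le N_k(L)/\delta_i+k/L^2$. By the upper bound in (4.7), $\limsup_k\gamma_i/k\le L^{-2}$ for every $L$. Thus $\gamma_1/k\to1$. Now (4.7) with $L=\sqrt{e_1}$ gives (4.5). ∎

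**Proof of Theorem 2.5(iii).** The problem is invariant under rotations, so we may work near a diagonal positive definite matrix in $\mathcal S_d$, with its largest entry first. Every neighborhood of that matrix contains a segment of matrices

$$A=\operatorname{diag}(1/e_1,\dots,1/e_d)\in\mathcal S_d,\qquad0<e_1<\min_{i\ge2}e_i,$$

with different values of $e_1$ at its two ends.

By (4.5), for some $k\ge2$ the number of negative $\lambda_j$ differs at the two ends. By continuity, $\lambda_j=0$ for some $j$ and some $A$ on the segment. For this $A$,

$$P=(t+\langle Ay,y\rangle)R,\qquad R=\prod_{l\ne j}q_l.$$

Each $q_l$ tends to $+\infty$ as $|y|\to\infty$, uniformly for $-1\le t\le0$. We can therefore choose $K$ with $K+R>0$ on $[-1,0]\times\mathbb R^d$.

Define $V$ by (2.5) and put $\Phi=V(0,\cdot)$, a polynomial of degree $2k$. For $0\le t\le1$, the function $V(t,x)=\mathbb E[\Phi(x+W(t))]$ has the sign of $1-t-\langle Ax,x\rangle$. This gives the asserted formulas for $\{\Phi>0\}$ and $\tau_\Phi$. The formula for $w_\Phi$ follows from (2.2). ∎

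## 5 Brownian motion in a ball

The origin can be resonant for the ball, as $d=4$ shows. In Theorem 2.6, however, the sign of $\Phi$ is prescribed on the whole space. We shall see that only radial resonances then matter.

**Lemma 5.1.** *If $12\nmid d$, then $C_d(k,0)\ne0$ for all $k\ge2$.*

**Proof.** Put $\nu=d/2$ and $h_k=k!\,L_k^{(\nu-1)}(\nu)$, where $L_k^{(\alpha)}$ is the Laguerre polynomial. Comparing its defining sum with (4.2) gives $C_d(k,0)=(-2)^kh_k$. The Laguerre recurrence becomes

$$h_0=1,\qquad h_1=0,\qquad h_{k+1}=k\big(2h_k-(k+\nu-1)h_{k-1}\big). \tag{5.1}$$

*Case 1: $4\nmid d$.* Let $v$ be the $2$-adic valuation, with $v(0)=\infty$. Then $\epsilon=v(\nu)\in\{-1,0\}$. We claim that

$$v(h_{2m})=m\epsilon,\qquad v(h_{2m+1})=v(2m)+1+m\epsilon.$$

This holds for $m=0$. Assume it for $m$, and consider

$$\begin{aligned}h_{2m+2}&=(2m+1)\big(2h_{2m+1}-(2m+\nu)h_{2m}\big),\\h_{2m+3}&=(2m+2)\big(2h_{2m+2}-(2m+1+\nu)h_{2m+1}\big).\end{aligned}$$

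In the first bracket, the first term has valuation at least $3+m\epsilon$ and the second has valuation exactly $(m+1)\epsilon$. In the second bracket, the first term therefore has valuation exactly $1+(m+1)\epsilon$, while the second has valuation at least $2+(m+1)\epsilon$. This proves the claim. Hence $h_k\ne0$ for $k\ne1$.

*Case 2: $3\nmid d$.* We work modulo $3$ in $\mathbb Z[1/2]$, where $\nu\not\equiv0$. Suppose that $h_{3m}\not\equiv0$ and $h_{3m+1}\equiv0$, as is true for $m=0$. Then (5.1) gives

$$h_{3m+2}\equiv h_{3m+3}\equiv-\nu h_{3m},\qquad\frac{h_{3m+4}}{3m+3}\equiv\nu^2h_{3m}.$$

Thus $h_{3m+2}$, $h_{3m+3}$ and $h_{3m+4}$ are nonzero, and the supposition holds for $m+1$. ∎

**Lemma 5.2.** *For fixed $d$ and $l\ge1$, only finitely many $k$ satisfy $C_d(k,l)=0$.*

**Proof.** By Lemma 4.1, every prime factor of $k(2k+2l+d-2)$ divides $2d$. Pólya's theorem [12] states that, for nonzero integers $\alpha$ and $\beta$, the greatest prime factor of $k(\alpha k+\beta)$ tends to infinity with $k$. It applies because $2l+d-2\ge1$. ∎

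**Proof of Theorem 2.6.** Here $w_\Phi=(1-|x|^2)^+/d$.

(i). The quadratic target functions give equality by Theorem 2.4(ii). Conversely, suppose that $\tau_\Phi=w_\Phi$. The function $V(t,x)=\mathbb E[\Phi(x+W(t))]$ is real analytic for $t>0$. It vanishes on $t=(1-|x|^2)/d$ for $|x|<1$.

Expand $V(1/d+s,x)$ at $(s,x)=(0,0)$ into homogeneous caloric polynomials. Substituting $s=-|x|^2/d$ shows that each of them vanishes on this paraboloid. Each is therefore a sum of polynomials (4.1) with $C_d(k,l)=0$.

For a homogeneous harmonic polynomial $Y$ of degree $l$, put

$$V^Y(t,r)=\int_{\mathbb S^{d-1}}V(t,r\omega)Y(\omega)\,d\omega.$$

Only terms with this value of $l$ contribute to the expansion of $V^Y$ at $(1/d,0)$. By Lemmas 5.1 and 5.2, there are finitely many such terms. By analyticity, and by continuity at $t=0$, the function $V^Y$ is a polynomial on $[0,\infty)\times\mathbb R$.

For $Y=1$, only $k=1$ occurs. Thus $V^1(0,r)$ is a multiple of $1-r^2$.

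For $l\ge1$, every term has $k\ge1$. By (4.1), if $V^Y$ is nonzero, then $V^Y(0,r)$ has degree $2k+l\ge3$, where $k$ is the largest index present. But on each sphere centered at the origin, $\Phi$ is either positive or nonpositive. Consequently,

$$|V^Y(0,r)|\le\sup_{\mathbb S^{d-1}}|Y|\cdot|V^1(0,r)|=O(r^2)\qquad(r\to\infty).$$

It follows that $V^Y=0$ for every $l\ge1$. Hence $\Phi$ is radial and equals $c(1-|x|^2)$, where $c=\Phi(0)>0$.

(ii). Let $d=12$, $\rho=|x|^2$ and $s=12t-1$. By (4.1) with $k=4$ and $Y=1$, the polynomial

$$3\rho^4+18s\rho^3+36s^2\rho^2+28s^3\rho+7s^4=(\rho+s)(3\rho^3+15s\rho^2+21s^2\rho+7s^3)$$

is caloric in $(t,x)$. So is $\rho+s$. Therefore

$$V=-(\rho+s)\big[\,8+7s^3+\rho\,(3\rho^2+15s\rho+21s^2)\big]$$

is caloric. At $t=0$ it equals the stated $\Phi$.

The quadratic form $3\rho^2+15s\rho+21s^2$ is positive definite, since $15^2<4\cdot3\cdot21$. The bracket is thus at least $1$ for $t\ge0$. So $\mathbb E[\Phi(x+W(t))]$ has the sign of $1-12t-|x|^2$ for all $t\ge0$, and $\tau_\Phi=(1-|x|^2)^+/12=w_\Phi$. ∎

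## 6 Application

We apply the results to two linear systems with the control constraint $|u|\le\kappa$, where $\kappa>0$.

**Example 6.1.** Let $dX=u\,dt+dW$, with $d\le3$ or $d$ a power of an odd prime. The aim is to leave the unit ball. Here $\mathcal H\phi=\frac12\Delta\phi-\kappa|\nabla\phi|$. Define

$$\Phi_\kappa(x)=\int_{|x|}^1g(r)\,dr,\qquad g(r)=2\int_0^r\Big(\frac sr\Big)^{d-1}e^{-2\kappa(r-s)}\,ds.$$

Then $g'+\frac{d-1}rg+2\kappa g=2$. Thus $\Phi_\kappa$ is a $C^2$ target function with $\mathcal H\Phi_\kappa=-1$, and it is positive exactly on the open unit ball. By Theorem 2.4(ii), both times equal $\Phi_\kappa^+$.

Near the origin, $\Phi_\kappa(x)=\Phi_\kappa(0)-|x|^2/d+o(|x|^2)$. The origin is therefore a non-resonant critical point, by Theorem 2.5(i). By Theorem 2.3, the positive multiples of $\Phi_\kappa$ are the only target functions whose minimum time equals the least expected exit time from the ball, even near the origin.

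For $d=1$,

$$\Phi_\kappa(x)=\frac{1-|x|}{\kappa}+\frac{e^{-2\kappa}-e^{-2\kappa|x|}}{2\kappa^2}.$$

In particular, the second-moment criterion $\Phi=1-|x|^2$ no longer reproduces the expected exit time once a control is available.

**Example 6.2.** Let $dX=(-X+u)\,dt+dW$ with $d=1$. We show that there is no target function for which $\tau_\Phi=w_\Phi$ on a bounded component of $\{\Phi>0\}$.

Otherwise, Theorem 2.4(iii) gives

$$\tfrac12\Phi''-x\Phi'-\kappa|\Phi'|=-c\quad\text{on }\mathbb R.$$

Let $x_0$ be a maximum point of $\Phi$ in that component, and put $g=-\Phi'$. Then $g(x_0)=0$, and $g'=2c>0$ at every zero of $g$. Thus $g>0$ on $(x_0,\infty)$. On that interval,

$$\big(g(x)e^{-x^2+2\kappa x}\big)'=2c\,e^{-x^2+2\kappa x}>0.$$

Hence $g$ grows at least like a positive multiple of $e^{x^2-2\kappa x}$. This contradicts the polynomial growth of $\Phi$.

## 7 Conclusion

Under Assumption 2.1, the minimum time under a mean constraint carries far more information than the expected hitting time. Its values near one non-resonant critical point determine the whole target function up to a factor. Near such a point it obeys the classical Bellman equation only when Dynkin's formula already forces the two times to agree. For Brownian motion in dimension at least two, the exceptional ellipsoids are dense but form a null set.

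Three questions remain open. We do not know whether any multiple of $12$ other than $12$ itself is exceptional for the ball; by the proof of Theorem 2.6, this would require a zero of the sequence (5.1) with $k\ge2$. We have not classified the exceptional domains that are not ellipsoids, if there are any. Finally, our proof does not cover a controlled diffusion coefficient, because the linearized equation may then have only measurable leading coefficients and Lemma 3.3 does not apply.

## References

[1] M. Agranovsky and Y. Krasnov, Quadratic divisors of harmonic polynomials in $\mathbb R^n$, *J. Anal. Math.* 82 (2000).

[2] B. Allen and M. Kon, The Marr conjecture and uniqueness of wavelet transforms, arXiv:1401.0542.

[3] C. Bardos and L. Tartar, Sur l'unicité rétrograde des équations paraboliques et quelques questions voisines, *Arch. Rational Mech. Anal.* 50 (1973).

[4] X.-Y. Chen, A strong unique continuation theorem for parabolic equations, *Math. Ann.* 311 (1998).

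[5] L. Escauriaza, F. J. Fernández and S. Vessella, Doubling properties of caloric functions, *Appl. Anal.* 85 (2006); arXiv:math/0611462.

[6] W. H. Fleming and H. M. Soner, *Controlled Markov Processes and Viscosity Solutions*, 2nd ed., Springer, 2006.

[7] E. G. Kalnins, W. Miller, Jr. and G. S. Pogosyan, Superintegrability and associated polynomial solutions: Euclidean space and the sphere in two dimensions, *J. Math. Phys.* 37 (1996).

[8] N. V. Krylov, *Controlled Diffusion Processes*, Springer, 1980.

[9] G. M. Lieberman, *Second Order Parabolic Differential Equations*, World Scientific, 1996.

[10] D. Mangoubi and A. Weller Weiser, Harmonic functions vanishing on a cone, *Israel J. Math.* 230 (2019).

[11] F. Mokhtarian, Fingerprint theorems for curvature and torsion zero-crossings, *Proc. IEEE Conference on Computer Vision and Pattern Recognition*, 1989.

[12] G. Pólya, Zur arithmetischen Untersuchung der Polynome, *Math. Z.* 1 (1918).

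[13] A. Yu. Veretennikov, On strong solutions and explicit formulas for solutions of stochastic integral equations, *Math. USSR-Sb.* 39 (1981).

[14] J. Wang and S. Yang, Stochastic maximum principle for recursive optimal control problems with varying terminal time, arXiv:2304.07026.

[15] E. T. Whittaker and G. N. Watson, *A Course of Modern Analysis*, 4th ed., Cambridge University Press, 1927.

[16] S. Yang, A varying terminal time structure for stochastic optimal control under constrained condition, arXiv:1905.03526.

[17] S. Yang, A varying terminal time mean-variance model, arXiv:1909.13102.

[18] S. Yang, Minimum-time stochastic optimal control problems under mean constraints and application to portfolio investment, arXiv:2510.07765.

[19] A. L. Yuille and T. Poggio, Fingerprints theorems for zero crossings, *J. Opt. Soc. Amer. A* 2 (1985).
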